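# A Few Matched Pairs Are Enough: Graph Similarity When One Side Has Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph similarity asks for the relabeling of one weighted graph that brings its matrix closest to that of another. Grohe, Rattan and Woeginger (2018) proved it NP-hard even when one matrix has rank one, and left open its approximability at bounded rank. We give a polynomial-time approximation scheme, with relative error, whenever *one* of the two matrices has bounded rank $r$. The other matrix is arbitrary, and neither has to be symmetric or semidefinite. The error may be measured in the entrywise $\ell_p$ norm for any fixed integer $p\ge1$. For fractional matchings, which define the Gromov–Wasserstein distance, the scheme is deterministic and takes time $f(r,\varepsilon)L^{O(r)}$ on inputs of length $L$. Under Gap-ETH the exponent cannot be $o(r)$ for $p=2$. An extended, randomized algorithm returns a permutation. For permutations, standard assumptions rule out both a fully polynomial scheme and any scheme for $p=\infty$, already at rank one.

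## I. Introduction

Comparing two relational structures without knowing how their elements correspond is a basic task in pattern recognition, shape analysis and network science. It is studied under the names graph matching, approximate isomorphism and quadratic assignment.

The goal of *matrix similarity* is to find, for two $n\times n$ matrices $A$ and $B$, a permutation $\psi$ that minimizes the entrywise $\ell_p$ norm of $(A_{ij}-B_{\psi(i)\psi(j)})$. For adjacency matrices, $p=1$ measures the edit distance and $p=2$ the Frobenius distance. Replacing the permutation by a coupling gives the Gromov–Wasserstein distance [19], which is also NP-hard to compute [4, 23]. Arora, Frieze and Kaplan [1] obtain additive error $\varepsilon n^2$ in quasi-polynomial time for bounded entries. Such a bound says little when the inputs are similar. A relative guarantee is more demanding, since the optimum vanishes on isomorphic inputs.

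Grohe, Rattan and Woeginger [12] propose rank as a source of tractability. For $p=2$ they prove NP-hardness when both matrices have rank at most two, and also when both are positive semidefinite and one has rank one. They solve the problem exactly when both are positive semidefinite of bounded rank and one has a bounded number of distinct rows. They leave open the approximability of the problem at bounded rank.

Relative guarantees are known for several neighbouring problems. These include correlation clustering with few clusters [11, 15], where the entries are bounded and the labels are chosen freely, low-rank approximation [3], where the low-rank matrix is unconstrained, and regression with unknown correspondence [13]. The global algorithms for the Gromov–Wasserstein problem in [22, 24] need both inputs to be low-dimensional point clouds. To our knowledge, no approximation scheme was known for an arbitrary $A$ and a general $B$ of bounded rank, even for $p=2$.

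Our starting point is the balanced clustering algorithm of Xu, Chau, Wu, Zhang, Zissimopoulos and Zou [26], which builds on Inaba, Katoh and Imai [14]. It draws a small sample, tries every way the optimum could behave on it, and extends each guess to the whole dataset by a flow. Clustering with prescribed sizes is a special case of matrix similarity. Let $A$ be the Gram matrix of the data, and let $B$ be block diagonal with entries $1/n_c$ in a block of size $n_c$. Then the squared Frobenius error is a constant plus twice the $k$-means cost. We carry their plan over to every $B$ of low rank.

**Our contributions.** Let $A$ be arbitrary, let $B$ have rank at most $r$, and let $L$ be the input length.

- A $(1+\varepsilon)$-approximate coupling can be computed deterministically in time $2^{(r/\varepsilon)^{O(r)}}L^{O(r)}$ (Theorem 1).
- Under Gap-ETH, time $f(r)L^{o(r)}$ is impossible for $p=2$ and some constant $\varepsilon$ (Theorem 2). For permutations and $r=1$, there is no fully polynomial scheme, and no scheme for $p=\infty$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).
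- A $(1+\varepsilon)$-approximate permutation can be computed in randomized time $n^{(r/\varepsilon)^{O(r)}}L^{O(r)}$ (Theorem 4).
- For $p=2$ the exponent of $n$ improves to $\mathrm{poly}(r/\varepsilon)$, and the scheme is fully polynomial if both ranks are bounded (Theorem 5).

In particular, both hard low-rank cases of [12] have approximation schemes.

The main obstacle is that sampling errors scale with the entries of $A$ and $B$, while the optimum may be exponentially smaller. We show that $O(r)$ pairs of an optimal solution, each with a scale factor, determine coordinates in which the whole instance has size $\mathrm{poly}(r)$ times the optimum. Additive error suffices in these coordinates.

This step combines sensitivities [16] with maximum-volume bases [2]. Guessing a few vectors of the optimum in order to condition an instance also appears in [5]. The additive part adapts weak regularity [9], column sampling [10] and row rescaling [8]. The use of exact matching for several objectives at once is due to [21].

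The Warm-up section fixes notation and collects known tools. The Random Sampling section treats couplings. The Hardness Results section examines the role of each parameter, and the Extension section treats permutations. The last section discusses what remains open.

## II. Warm-up

### A. Matrix Similarity and Couplings

Fix an integer $p\ge1$, on which hidden constants may depend. Let $r\ge1$ and $0<\varepsilon\le1/2$. We are given rational square matrices $A$ and $B$, of orders $n$ and $n'$, with $\operatorname{rank}B\le r$. Their indices carry positive rational weights $\alpha_i$ and $\beta_u$ with equal totals.

A *pair* consists of an index of $A$ and an index of $B$. We write $e=(i,u)$ and $f=(j,v)$. A *coupling* is a nonnegative vector $\gamma$ on the pairs with marginals $\alpha$ and $\beta$. For an array $(F_{ef})$, put

$$\|F\|_\gamma=\Big(\sum_{e,f}\gamma_e\gamma_f|F_{ef}|^p\Big)^{1/p},\qquad \mathrm{cost}(\gamma)=\|A_{ij}-B_{uv}\|_\gamma .$$

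If $F_{ef}=E_{ij}$ depends only on $i$ and $j$, its norm is $(\sum_{i,j}\alpha_i\alpha_j|E_{ij}|^p)^{1/p}$ for every coupling. We denote this by $\|E\|$.

The *coupling version* minimizes the cost over all couplings. In the *permutation version*, $n=n'\ge2$, all weights are $1$, and $\gamma$ must be integral.

In either version, $\mathrm{OPT}$ is the optimal cost and $\gamma^*$ is an optimal solution. A rational quadratic program over a nonempty polytope has a global minimizer of polynomial bit length [25]. We may therefore assume that the nonzero entries of $\gamma^*$ are at least $2^{-\mathrm{poly}(L)}$.

### B. Known Facts and the Sample Mean Lemma

**Fact 1** [6]. Every matrix $M$ has a submatrix $U$ of at most $r$ columns such that, in the entrywise norm,
$$\min_V\|M-UV\|_p\le(r+1)\min_{\operatorname{rank}M'\le r}\|M-M'\|_p.$$
Trying all column sets and solving each convex regression within a factor $2$ gives a $2(r+1)$-approximation of polynomial bit length in time $L^{O(r)}$.

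**Fact 2** (Auerbach's lemma, see [17]). A $d$-dimensional space with norm $N$ has a basis $x_1,\dots,x_d$ with $N(x_a)=1$ and $N(\sum_a c_ax_a)\ge\max_a|c_a|$ for all coefficients $c_a$.

**Fact 3** [20]. Consider a bipartite graph with $n$ vertices on each side and integer edge weights in $[0,W]$. If it has a perfect matching of a prescribed total weight, one can be found with probability at least $0.9$ in time $\mathrm{poly}(n,W)$.

The next lemma is the estimate behind [14, 26].

**Lemma 1.** *Let $V$ be a finitely supported random vector in a Hilbert space with $\|V\|\le\kappa$. With probability at least $0.9$, the mean of $m$ independent draws is within $\kappa\sqrt{10/m}$ of $\mathbb EV$. Draws with this property can also be chosen greedily.*

*Proof.* The expected squared distance is $\mathrm{var}(V)/m\le\kappa^2/m$, so Markov's inequality gives the first claim. For any fixed $S$ we have $\mathbb E\|S+V-\mathbb EV\|^2\le\|S\|^2+\kappa^2$. Hence choosing each draw to minimize the norm of the centered partial sum gives distance at most $\kappa/\sqrt m$. ∎

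## III. Random Sampling

The lemmas of this section hold for both versions. We first remove from $A$ a low-rank part, leaving a remainder comparable to the optimum.

**Lemma 2.** *In time $L^{O(r)}$ we can compute a matrix $C$ of rank at most $r$ with $\|A-C\|\le8(r+1)\mathrm{OPT}$.*

*Proof.* The matrix $\bar B_{ij}=\sum_{u,v}\gamma^*_{iu}\gamma^*_{jv}B_{uv}/(\alpha_i\alpha_j)$ has rank at most $r$. By Jensen's inequality, $\|A-\bar B\|\le\mathrm{OPT}$.

Let $D$ be the diagonal matrix of powers of two with $D_{ii}\le\alpha_i^{1/p}<2D_{ii}$. Then $\|DMD\|_p\le\|M\|\le4\|DMD\|_p$ for every $M$. Apply Fact 1 to $DAD$ and undo the scaling. ∎

Put $E=A-C$ and $\Delta_{ef}=B_{uv}-C_{ij}$, so that $\mathrm{cost}(\gamma)=\|E-\Delta\|_\gamma$. The matrix $\Delta$ has rank at most $2r$. By concatenating its left and right factors, we compute vectors $\zeta_e\in\mathbb Q^{4r}$ and a matrix $J_0$ with $\Delta_{ef}=\zeta_e^\top J_0\zeta_f$. These vectors may be huge compared with the optimum, so we look for better coordinates.

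A *frame* consists of a set $P$ of pairs, vectors $z_e\in\mathbb Q^d$ for $e\in P$ with $d\le4r$, and a matrix $J$ such that $\Delta_{ef}=z_e^\top Jz_f$ for all $e,f\in P$. Its *scale* is $\|E\|+\sum_{a,b}|J_{ab}|$. A coupling *fits* the frame if it is supported on $P$ and

$$\sum_e\gamma_e\|z_e\|_\infty^p\le1. \tag{1}$$

**Lemma 3.** *In time $L^{O(r)}$ we can list frames such that one of them has scale $O(r^5)\mathrm{OPT}$, and $\gamma^*$ fits that frame with the left side of (1) at most $1/2$.*

*Proof.* Let $V$ be the span of the vectors $\zeta_e$ with $\gamma^*_e>0$. Put $d=\dim V$ and $P=\{e:\zeta_e\in V\}$. If $d=0$, the frame with no coordinates works, so assume $d\ge1$.

For a linear functional $x$ on $V$ and a vector $\zeta\in V$, define the norms

$$N(x)=\Big(\sum_e\gamma_e^*|x(\zeta_e)|^p\Big)^{1/p},\qquad N^*(\zeta)=\max_{N(x)\le1}|x(\zeta)|.$$

The basis of Fact 2 satisfies $N^*(\zeta)\le\sum_a|x_a(\zeta)|$. Minkowski's inequality then gives

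$$\Big(\sum_e\gamma^*_eN^*(\zeta_e)^p\Big)^{1/p}\le\sum_aN(x_a)=d. \tag{2}$$

For each $e$ with $\gamma_e^*>0$ and $\zeta_e\ne0$, let $t_e$ be the power of two with $N^*(\zeta_e)\le t_e<2N^*(\zeta_e)$. Among the vectors $\zeta_e/t_e$, choose $v_1,\dots,v_d$ spanning the largest volume. By Cramer's rule, each $\zeta_e/t_e$ has all its coordinates in $[-1,1]$ in this basis.

For $e\in P$, let $z_e$ be the coordinate vector of $\zeta_e$ in the basis $4dv_1,\dots,4dv_d$. Let $J_{ab}=16d^2\,v_a^\top J_0v_b$. This defines a frame. On the support of $\gamma^*$ we have $\|z_e\|_\infty\le N^*(\zeta_e)/(2d)$. By (2), the left side of (1) for $\gamma^*$ is at most $2^{-p}\le1/2$.

Next we bound the scale. Since $N^*(v_a)\le1$, every functional $x$ satisfies $|x(v_a)|\le N(x)$. Applying this once in each argument,

$$|v_a^\top J_0v_b|^p\le\sum_e\gamma_e^*|\zeta_e^\top J_0v_b|^p\le\sum_{e,f}\gamma_e^*\gamma_f^*|\zeta_e^\top J_0\zeta_f|^p=\|\Delta\|_{\gamma^*}^p.$$

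By Lemma 2, $\|\Delta\|_{\gamma^*}\le\mathrm{OPT}+\|E\|=O(r)\mathrm{OPT}$. Hence the scale is $O(r^5)\mathrm{OPT}$.

Finally, the frame is determined by $v_1,\dots,v_d$, that is, by $d$ pairs and $d$ powers of two. We have $N^*(\zeta_e)\le(\gamma^*_e)^{-1/p}\le2^{\mathrm{poly}(L)}$. Testing with $x=\langle\zeta_e,\cdot\rangle$ shows $N^*(\zeta_e)\ge2^{-\mathrm{poly}(L)}$. So each power has $\mathrm{poly}(L)$ possible values. We list the frames of all $L^{O(r)}$ choices that give linearly independent vectors. ∎

Now fix a frame. Divide $E$ and $J$ by a rational number $\Lambda$ between the scale and twice the scale, taking $\Lambda=1$ if the scale is zero. Keeping the same names, we have

$$\|E\|\le1,\qquad\sum_{a,b}|J_{ab}|\le1,\qquad \mathrm{cost}(\gamma)=\Lambda\,\|E_{ij}-z_e^\top Jz_f\|_\gamma \tag{3}$$

for every $\gamma$ supported on $P$.

The mass of $E$ and of the vectors $z_e$ may still be spread very unevenly. Before sampling, we therefore replace the cost by a bounded kernel. Fix a rational $0<\eta\le1/2$, and put

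$$R_i=\sum_j\alpha_j\big(|E_{ij}|^p+|E_{ji}|^p\big).$$

Choose rationals $\sigma_i\ge0$ with $R_i\le\sigma_i^p\le2R_i$, and let $\rho_i=\alpha_i\sigma_i^p$. Add an extra index $0$ with $\rho_0=1$. Then $\sum_{i\ge0}\rho_i\le5$.

A pair $e=(i,u)\in P$ is *light* if $\|z_e\|_\infty<\sigma_i/\eta$, and *heavy* otherwise. We attach three objects to it.

- Its *size* $\lambda_e$ is $\sigma_i$ if it is light, and $\|z_e\|_\infty$ if it is heavy.
- Its *label* $\ell_e$ is $z_e/\lambda_e$, with each coordinate rounded toward zero to a multiple of $\eta$. If $\lambda_e=0$, the label is $0$.
- Its *type* $\tau(e)$ is $(i,\ell_e)$ if it is light, and $(0,\ell_e)$ if it is heavy.

The labels lie in $\mathcal G=\eta\mathbb Z^d\cap[-1/\eta,1/\eta]^d$. The types lie in $\Omega=(\{0\}\cup\{i:\sigma_i>0\})\times\mathcal G$.

A coupling that fits the frame induces the measure $\mu_\gamma(x)=\sum_{\tau(e)=x}\gamma_e\lambda_e^p$ on $\Omega$. The marginal constraints (for $i\ge1$) and inequality (1) (for $i=0$) give

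$$\sum_{\ell\in\mathcal G}\mu_\gamma(i,\ell)\le\rho_i. \tag{4}$$

Put $W_{ij}=E_{ij}/(\sigma_i\sigma_j)$, with $W_{ij}=0$ if $i=0$ or $j=0$. Define

$$K_0\big((i,\ell),(j,\ell')\big)=|W_{ij}-\ell^\top J\ell'|^p-|W_{ij}|^p.$$

To obtain $K$, set to zero the entries of $K_0$ with $|W_{ij}|>\eta^{-3}$, and average the result with its transpose. Since $|\ell^\top J\ell'|\le\eta^{-2}$, we have $|K|\le\kappa:=(2\eta^{-3})^p$. We write $K(\mu,\mu')=\sum_{x,y}\mu(x)\mu'(y)K(x,y)$, and likewise for $K_0$.

**Lemma 4.** *Every coupling $\gamma$ that fits the frame satisfies*
$$(\mathrm{cost}(\gamma)/\Lambda)^p=\|E\|^p+K(\mu_\gamma,\mu_\gamma)\pm O(\eta).$$

*Proof.* Let $E'_{ef}=E_{ij}$ if both pairs are light, and $E'_{ef}=0$ otherwise. A heavy pair has $R_i\le\eta^p\|z_e\|_\infty^p$, so by (1),

$$\|E-E'\|_\gamma^p\le\sum_{e\text{ heavy}}\gamma_eR_i\le\eta^p.$$

Let $z'_e=\lambda_e\ell_e$. Then $\|z_e-z_e'\|_\infty\le\eta\lambda_e$ and $\|z'_e\|_\infty\le\|z_e\|_\infty$. Consequently

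$$|z_e^\top Jz_f-z_e'^\top Jz'_f|\le\eta\big(\lambda_e\|z_f\|_\infty+\|z_e\|_\infty\lambda_f\big).$$

By (4), $\sum_e\gamma_e\lambda_e^p\le5$. Together with (1), this shows that the right side has $\gamma$-norm at most $10\eta$.

The arrays $E$, $E'$, $E-z^\top Jz$ and $E'-z'^\top Jz'$ all have $\gamma$-norm at most $2$. Since $t\mapsto t^p$ is Lipschitz on $[0,2]$,

$$(\mathrm{cost}(\gamma)/\Lambda)^p-\|E\|^p=\|E'-z'^\top Jz'\|_\gamma^p-\|E'\|_\gamma^p\pm O(\eta).$$

The entry $E'_{ef}$ equals $\lambda_e\lambda_f$ times the entry of $W$ indexed by the types of $e$ and $f$. By homogeneity, the difference of the two $p$-th powers on the right is exactly $K_0(\mu_\gamma,\mu_\gamma)$.

It remains to bound the deleted entries. If $|W_{ij}|>\eta^{-3}$, then $|\ell^\top J\ell'|\le\eta|W_{ij}|$, so $|K_0|=O(\eta)|W_{ij}|^p$. By (4), these entries contribute at most

$$O(\eta)\sum_{i,j}\rho_i\rho_j|W_{ij}|^p\le O(\eta)\|E\|^p=O(\eta).$$

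Averaging with the transpose does not change the quadratic form. ∎

We can now sample. Let $\nu$ be the probability distribution on $\Omega$ with $\nu(i,\ell)$ proportional to $\rho_i$. Put

$$H=5|\mathcal G|,\qquad\delta=\eta/H,\qquad m=\lceil10\kappa^4H^8/\eta^4\rceil=(1/\eta)^{O(r)}.$$

Draw $x_1,\dots,x_m$ independently from $\nu$. The *profile* of a coupling records its interaction with each sampled type:

$$\phi_t(\gamma)=\sum_e\gamma_e\lambda_e^p\,K(x_t,\tau(e)),\qquad t=1,\dots,m.$$

The profile is linear in $\gamma$. It lies in $[-5\kappa,5\kappa]^m$ whenever $\gamma$ fits the frame.

**Lemma 5.** *With probability at least $0.9$, the following holds simultaneously for all couplings $\gamma,\gamma'$ that fit the frame. If $\|\phi(\gamma)-\phi(\gamma')\|_\infty\le\delta$, then*
$$|\mathrm{cost}(\gamma)^p-\mathrm{cost}(\gamma')^p|=O(\eta)\Lambda^p.$$
*A sample with this property can also be chosen greedily.*

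*Proof.* We work in $L^2(\nu)$. Let $k_x=K(x,\cdot)$, and let $g=\mu_\gamma/\nu$ and $g'=\mu_{\gamma'}/\nu$. By (4), both densities take values in $[0,H]$. Moreover, $\phi_t(\gamma)=\langle k_{x_t},g\rangle$.

Apply Lemma 1 to the tensors $k_x\otimes k_x$, whose norms are at most $\kappa^2$. Their sample mean is then within $\kappa^2\sqrt{10/m}\le\delta^2/H^2$ of their expectation. This event does not depend on $\gamma$ or $\gamma'$.

Let $h=g-g'$, so that $\|h\|\le H$. Taking the inner product with $h\otimes h$ gives

$$\mathbb E_{x\sim\nu}\langle k_x,h\rangle^2\le\frac1m\sum_t\langle k_{x_t},h\rangle^2+\delta^2\le2\delta^2.$$

Since $K$ is symmetric,

$$|K(\mu_\gamma,\mu_\gamma)-K(\mu_{\gamma'},\mu_{\gamma'})|=\big|\mathbb E_{x\sim\nu}\big[(g+g')(x)\langle k_x,h\rangle\big]\big|\le2\sqrt2\,H\delta\le3\eta.$$

The claim now follows from Lemma 4. ∎

So it is enough to guess the profile of $\gamma^*$ and find any fitting coupling that reproduces it.

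> **Algorithm 1: Sampling for couplings**
>
> **Input:** Matrices $A,B$, weights $\alpha,\beta$, accuracy $\eta$.
> **Output:** A coupling.
>
> 1. Compute $C$ by Lemma 2 and the list of frames by Lemma 3.
> 2. For every frame, choose a sample as in Lemma 5 and cover $[-5\kappa,5\kappa]^m$ by a grid of boxes of side $\delta$.
> 3. For every frame and box, use linear programming to look for a coupling that fits the frame and has its profile in the box.
> 4. Return the cheapest coupling found.

**Theorem 1.** *If $\operatorname{rank}B\le r$, a coupling of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{(r/\varepsilon)^{O(r)}}L^{O(r)}$.*

*Proof.* Run Algorithm 1 with greedy samples and $\eta=c\varepsilon/r^{5p}$, for a small constant $c>0$. Consider the frame promised by Lemma 3 and a box containing $\phi(\gamma^*)$. The corresponding linear program is feasible, so it returns a coupling $\gamma$.

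If the scale is zero, then $\mathrm{cost}(\gamma)=0$. Otherwise $\Lambda=O(r^5)\mathrm{OPT}$, and Lemma 5 gives

$$\mathrm{cost}(\gamma)^p\le\mathrm{OPT}^p+O(\eta r^{5p})\mathrm{OPT}^p\le(1+\varepsilon)\mathrm{OPT}^p.$$

There are $L^{O(r)}$ frames, and each has $O(\kappa/\delta)^m=2^{(r/\varepsilon)^{O(r)}}$ boxes. ∎

## IV. Hardness Results

In this section we examine how far the dependence on each parameter can be improved.

**1) Effect of $r$.** Gap-ETH [7, 18] asserts that there are constants $c_0,\delta_0>0$ with the following property. No algorithm running in time $O(2^{c_0n_0})$ distinguishes satisfiable 3-CNF formulas on $n_0$ variables from those in which every assignment violates at least a $\delta_0$ fraction of the clauses. We may assume that every clause has three distinct variables. For randomized algorithms, we use the randomized form of the hypothesis.

**Theorem 2.** *Under Gap-ETH there is an $\varepsilon_0>0$ such that, for $p=2$, neither version can be approximated within $1+\varepsilon_0$ in time $f(r)L^{o(r)}$, for any function $f$. This holds even if both matrices are positive semidefinite of rank at most $r$.*

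*Proof.* For positive semidefinite inputs,

$$\mathrm{cost}(\gamma)^2=\text{const}-2\|A^{1/2}\gamma B^{1/2}\|_F^2 \tag{5}$$

is concave in $\gamma$. With unit weights its minimum is attained at a permutation, so it suffices to treat permutations. Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$.

*Step 1: encoding assignments by angles.* Fix an odd $Q\ge3$ with $3/Q^2\le\delta_0/2$. Split the variables into $k\ge3$ blocks of size at most $\lceil n_0/k\rceil$, and let $q=Q^{\lceil n_0/k\rceil}$.

Given $\theta\in\mathbb Z_q^k$, assign the angle $\omega=\theta_i/Q^t\bmod1$ to the $t$-th variable of block $i$. Set each variable to true independently with probability $(1+\operatorname{Re}\mathbf e(\omega))/2$. Let $U(\theta)$ be the expected fraction of violated clauses.

In a no-instance, $U\ge\delta_0$ everywhere. In a yes-instance, fix a satisfying assignment. Choose the base-$Q$ digits of each $\theta_i$, starting from the least significant one, so that every angle is within $1/(2Q)$ of $0$ for a true variable and of $1/2$ for a false one. Each variable then takes the wrong value with probability at most $\sin^2(\pi/(2Q))\le3/Q^2$. Hence $U(\theta)\le\delta_0/2$.

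A literal is false with probability $(1+1\pm\mathbf e(\omega)\pm\mathbf e(-\omega))/4$. Multiplying out within each clause gives

$$\frac{1-U(\theta)}2=\frac1M\sum_{c=1}^Mb_c\,\mathbf e(\langle\chi_c,\theta\rangle/q).$$

Here $M$ is $128$ times the number of clauses, $b_c=\pm1$, and each $\chi_c\in\mathbb Z_q^k$ has at most three nonzero entries.

Add a coordinate $0$ with $\chi_{c,0}=1$ for all $c$. Let $F$ be the resulting average, now a function on $\mathbb Z_q^{k+1}$. Then $|F|=(1-U)/2$. For each $c$, fix a set $S_c\subseteq\{0,\dots,k\}$ of size four that contains the support of $\chi_c$.

*Step 2: the matrices.* The indices are the tuples $x=(c,s)$ with $s\in\mathbb Z_q^{S_c}$, so $n=Mq^4$. Let $\Gamma=qn$. Define $y_x\in\mathbb C^{k+1}\times\mathbb R$ as follows. Its coordinate $i$ is $\Gamma^{i+1}\mathbf e(s_i/q)$ for $i\in S_c$ and $0$ for $i\notin S_c$. Its real coordinate is $c\,\Gamma^{k+2}$. Put

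$$f_x=\mathbf e(\langle\chi_c,s\rangle/q),\qquad g_x=b_cf_x.$$

Identifying $\mathbb C$ with $\mathbb R^2$, let $A$ and $B$ be the Gram matrices of the vectors $(y_x,f_x)$ and $(y_x,g_x)$. Both have rank at most $2k+5$.

*Step 3: the form of an optimal permutation.* The identity has cost at most $2n$. So under an optimal permutation $\psi$, every entry has error at most $2n$.

Each such error has the form $\sum_{j=0}^{k+2}d_j\Gamma^{2j}$, with one term for each coordinate. Here $d_{k+2}$ is an integer, and $|d_j|\le2$ for $j\le k+1$. The highest nonzero term cannot have both $j\ge1$ and $|d_j|\ge q^{-2}$, since the error would then be at least

$$\Gamma^{2j}/q^2-4\Gamma^{2j-2}\ge n^2-4>2n.$$

Thus $d_{k+2}=0$. On the diagonal entries, this shows that $\psi$ preserves $c$.

Each of $d_1,\dots,d_{k+1}$ is then zero or a difference of two distinct numbers $\cos(2\pi t/q)$ with $t\in\mathbb Z$. Such a difference has absolute value at least $2\sin^2(\pi/q)\ge q^{-2}$. So all of them vanish.

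This means that $\psi$ preserves, up to sign, the difference of the $i$-th entries of any two indices that use coordinate $i$. Hence it acts on that coordinate by a single symmetry of the $q$-cycle:

$$\psi(c,s)=\big(c,(\xi_is_i+\theta_i)_{i\in S_c}\big),\qquad\xi\in\{\pm1\}^{k+1},\quad\theta\in\mathbb Z_q^{k+1}. \tag{6}$$

*Step 4: the optimal value.* Every map of the form (6) preserves the inner products of the vectors $y_x$. Put $h_x=g_{\psi(x)}$. Any two complex vectors $f,h$ satisfy

$$\sum_{x,x'}\operatorname{Re}(f_x\bar f_{x'})\operatorname{Re}(h_x\bar h_{x'})=\tfrac12\Big|\sum_xh_x\bar f_x\Big|^2+\tfrac12\Big|\sum_xh_xf_x\Big|^2.$$

Summing over $s_0$ shows that $\sum_x f_x^2=\sum_x h_x^2=0$. Applying the identity to $(f,f)$, $(h,h)$ and $(f,h)$ therefore gives

$$\mathrm{cost}(\psi)^2=n^2-\Big|\sum_xh_x\bar f_x\Big|^2-\Big|\sum_xh_xf_x\Big|^2.$$

Suppose $\xi_0=1$. Then the last sum vanishes. Because $q$ is odd, the term $c$ of the first sum survives the summation over $s$ exactly when $\chi_{c,i}=0$ for all $i$ with $\xi_i=-1$. So the first sum is $n$ times the average of $F$ over those coordinates of $\theta$.

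If $\xi_0=-1$, the two sums exchange roles, and the average is over the coordinates with $\xi_i=1$. In both cases the average has modulus at most $\max|F|$. This value is attained by taking all $\xi_i=1$ and a suitable $\theta$. Therefore

$$\mathrm{OPT}^2=n^2\big(1-\max|F|^2\big).$$

This is at most $n^2(1-(1-\delta_0/2)^2/4)$ in a yes-instance, and at least $n^2(1-(1-\delta_0)^2/4)$ in a no-instance. The ratio is a constant greater than $1$ that does not depend on $k$.

Finally, round the vectors to $O(k\log n)$ bits so that every cost changes by at most $1$. This preserves semidefiniteness, the rank bound and a constant gap. The input length is $L=\mathrm{poly}(n_0,k)\,2^{O(n_0/k)}$. For a sufficiently large constant $k$, time $f(2k+5)L^{o(k)}$ is $O(2^{c_0n_0})$, which contradicts Gap-ETH. ∎

**2) Effect of $\varepsilon$ and $p$.** Two short reductions show that the scheme cannot be fully polynomial and cannot cover the maximum norm.

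**Theorem 3.** *Consider the permutation version with $\operatorname{rank}B=1$. For every integer $p\ge1$, there is no fully polynomial approximation scheme, even a randomized one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p=\infty$, approximation within any factor below $3$ is NP-hard.*

*Proof.* Take a graph with an even number $n$ of vertices and with $M$ edges. Let $A$ be its negated adjacency matrix. Let $B=yy^\top$, where $y\in\{\pm1\}^n$ has sum zero. A permutation defines a bisection, and

$$\mathrm{cost}^p=n^2-2M+2^{p+1}\cdot\#\{\text{uncut edges}\}.$$

This is an integer of size $O(n^2)$. A fully polynomial scheme would therefore solve Maximum Bisection exactly.

For $p=\infty$, let $A_{ij}=-1/2$ on edges and $A_{ij}=1/2$ elsewhere. Let $B=yy^\top$, where $y\in\{0,1\}^n$ has $k$ ones. The optimum is $1/2$ if the graph has an independent set of size $k$, and $3/2$ otherwise. ∎

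## V. Extension to Permutations

When $p=2$ and both matrices are positive semidefinite, Theorem 1 already yields a permutation. We decompose the coupling into permutations and take the best one, which by the concavity in (5) costs no more. For this case, Theorems 1 and 2 show that the exponent $\Theta(r)$ is optimal under Gap-ETH.

In general the two versions have different optima. The flow in [26] is automatically integral, but our profile constraints destroy that property. We replace the flow by the following subroutine, in the manner of [21].

**Lemma 6.** *Let every pair $e$ in a set $P$ carry a vector $w_e\in[-U,U]^M$, where $U\ge1$, and let $0<\delta\le1$. After rounding these vectors, we can list permutations supported on $P$ in time $(nU/\delta)^{O(M)}$, with the following guarantee. For any fixed permutation $\gamma^*$ supported on $P$, with probability at least $0.9$ some listed $\gamma$ satisfies*
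$$\Big\|\sum_e(\gamma_e-\gamma^*_e)w_e\Big\|_\infty\le\delta.$$

*Proof.* Replace each coordinate $w$ by $\lfloor n(w+U)/\delta\rfloor$. Pack the $M$ resulting integers into one weight, in base $\lceil2n^2U/\delta\rceil+1$. No carries occur when $n$ such weights are added. Apply Fact 3 to every possible total.

With probability at least $0.9$ we find a matching with the same total as $\gamma^*$. It then has the same rounded sum in every coordinate. Rounding lowers each scaled sum by less than $n$, so the true sums differ by at most $\delta$. ∎

> **Algorithm 2: Sampling for permutations**
>
> **Input:** Matrices $A,B$, accuracy $\eta$.
> **Output:** A permutation.
>
> 1. Compute $C$, the frames and their samples as in Algorithm 1.
> 2. In every frame, discard the pairs with $\|z_e\|_\infty>1$.
> 3. In every frame, apply Lemma 6 with $\delta=\eta/H$ to the vectors
> $$w_e=\big(\|z_e\|_\infty^p,\ \lambda_e^pK(x_1,\tau(e)),\ \dots,\ \lambda_e^pK(x_m,\tau(e))\big).$$
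> 4. Return the cheapest permutation found.

**Theorem 4.** *If $\operatorname{rank}B\le r$, a permutation of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed with probability at least $0.8$ in time $n^{(r/\varepsilon)^{O(r)}}L^{O(r)}$.*

*Proof.* Take $\eta$ as in Theorem 1, and consider the frame promised by Lemma 3. The permutation $\gamma^*$ satisfies (1), so none of its pairs is discarded.

With probability at least $0.8$, the conclusions of Lemmas 5 and 6 both hold. Let $\gamma$ be the permutation that Lemma 6 provides for $\gamma^*$. The first coordinate gives

$$\sum_e\gamma_e\|z_e\|_\infty^p\le1/2+\delta\le1,$$

so $\gamma$ fits the frame. The remaining coordinates give $\|\phi(\gamma)-\phi(\gamma^*)\|_\infty\le\delta$. The bound on the cost follows as in Theorem 1.

All weights equal $1$, so $\lambda_e^p\le4$ for every retained pair. Hence Lemma 6 applies with $U=4\kappa$ and $M=m+1=(r/\varepsilon)^{O(r)}$, which gives the running time. ∎

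For example, taking $p=1$ gives an approximation scheme for the edit distance between an arbitrary graph and a graph of bounded adjacency rank. By complementation, this includes correlation clustering into $r$ clusters of prescribed sizes.

For the Frobenius norm, which is the setting of [12], a much shorter profile suffices.

**Theorem 5.** *For $p=2$, the guarantee of Theorem 4 can be achieved in time $n^{\mathrm{poly}(r/\varepsilon)}L^{O(r)}$. If also $\operatorname{rank}A\le r$, it can be achieved in time $(n/\varepsilon)^{O(r^2)}L^{O(r)}$.*

*Proof.* Fix a frame, normalized as in (3). For a permutation that fits it, let $Z$ be the $n\times d$ matrix whose $i$-th row is the vector $z_e$ of the pair matching $i$. Its columns $Z_a$ have Euclidean norm at most $1$. With $\Sigma=Z^\top Z$,

$$(\mathrm{cost}/\Lambda)^2=\|E\|^2-2\sum_{a,b}J_{ab}\,Z_a^\top EZ_b+\sum_{a,b,a',b'}J_{ab}J_{a'b'}\Sigma_{aa'}\Sigma_{bb'}. \tag{7}$$

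If $E\ne0$, draw $m=\lceil10/\eta^4\rceil$ of its rows and columns with probability proportional to squared length. Normalize them to unit vectors $q_1,\dots,q_m$. Then

$$\mathbb E\,q_tq_t^\top=\frac{EE^\top+E^\top E}{2\|E\|^2}.$$

By Lemma 1, with probability at least $0.9$, every $h$ with $\|h\|_2\le2$ satisfies

$$\|Eh\|_2^2+\|E^\top h\|_2^2\le2\max_t\langle q_t,h\rangle^2+8\eta^2. \tag{8}$$

As the profile, take the $d^2+dm$ numbers $\Sigma_{ab}$ and $\langle q_t,Z_a\rangle$. Each is a sum, over the matched pairs, of terms in $[-1,1]$.

Suppose two fitting permutations, with matrices $Z$ and $Z'$, have profiles within $\eta$ of each other. The last sum in (7) then differs by at most $2\eta$. By (8), applied to $h=Z_a-Z'_a$ and $h=Z_b-Z'_b$, each $Z_a^\top EZ_b$ differs by at most $2\sqrt{10}\,\eta$. So the squared costs differ by $O(\eta)\Lambda^2$.

Run Algorithm 2 with this profile, taking $U=1$ and $\delta=\eta=c\varepsilon/r^{10}$. The proof of Theorem 4 applies, and each frame takes time $(n/\eta)^{O(r^2+rm)}\mathrm{poly}(L)$. This gives the first bound.

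If $\operatorname{rank}A\le r$, take $C=A$. Then $E=0$ and we may set $m=0$. As we may assume $r\le n$, this gives the second bound. ∎

## VI. Discussion

Bounded rank on one side does not make matrix similarity easy to solve exactly, but it makes the problem approximable to any relative accuracy. A few matched pairs fix the coordinates, a sample of size independent of $n$ determines the cost, and a linear program or a matching extends the guess to the whole input. This answers the approximability question of [12].

The algorithms are of theoretical interest only. Their dependence on $r$ and $\varepsilon$ is large, and we have not tried to optimize it. Two questions remain for general permutations. We do not know whether $\varepsilon$ can be removed from the exponent of $n$, as it can for couplings. Our scheme is also randomized through Fact 3, and a deterministic version of that subroutine would make Theorem 4 deterministic.
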